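# Polynomial Bottleneck Congestion Games: The Asymptotically Exact Price of Anarchy for Every Strategy Length $L\ge 2$

Claude

*Autonomous unpublished manuscript*

## Abstract

In a polynomial bottleneck game, a resource with $C_r$ users has delay $C_r^M$, a player pays the sum of its delays, and the social cost is $\max_r C_r$. Kannan, Busch and Vasilakos proved that for fixed $M$ and $m$ resources the pure price of anarchy is $\Theta(m^{1/(M+1)})$. We show that this order is attained only when strategies may contain $\Omega(m^{M/(M+1)})$ resources. For fixed $M$ and strategies of at most $L\ge2$ resources, the price of anarchy is
$$\Theta\Big(\min_{j=0,1,2,\dots}\big(m\,L^{j(j+1)/(2M)}\big)^{1/(M+1+j)}\Big).$$
The earlier bound is the term $j=0$. For constant $L$ the new bound is $\Theta(\exp\sqrt{2\ln m\ln L/M})$, which is subpolynomial. The upper bound extends to mixed equilibria of weighted games, and the lower bound holds in series-parallel networks.

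For pure equilibria of unweighted games and fixed $M$, we further determine the price of anarchy within a factor $1+o(1)$ as $m\to\infty$, uniformly in $L\ge 2$. When strategy lengths are unrestricted, we do so uniformly in $M$.

## I. Introduction

We study congestion games in which every player selfishly picks a set of resources, while the system is judged by its most congested resource. In routing, the resources are links and a strategy is a path. In scheduling, a strategy is the set of machines that a job occupies. The *price of anarchy* [10] compares the bottleneck congestion $C$ of the worst Nash equilibrium with the optimal bottleneck congestion $C^*$.

Kannan, Busch and Vasilakos [8] proposed charging a player $\sum_r C_r^M$ over the resources of its strategy, for an integer $M\ge1$. They showed that with $m$ resources and constant $M$ the price of anarchy is $O(m^{1/(M+1)})$, and they gave an instance of the same order.

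That instance uses strategies with $m^{M/(M+1)}$ resources. Routes and jobs are usually far smaller than the system that hosts them, and for single-resource strategies the price of anarchy is only $\Theta(\log m/\log\log m)$ [3, 6]. These results leave open what happens in between, even for strategies of two resources. They also leave open the leading constant and its dependence on $M$. We answer these questions.

### A. Contributions

Let $PoA_M(m,L)$ be the worst pure price of anarchy of an unweighted game with at most $m$ resources and at most $L$ resources per strategy. Put $\lambda=L^{1/M}$.

**The order for every length.** For fixed $M$ and all $L\ge2$, Theorem V.4 shows that $PoA_M(m,L)=\Theta(B(m,L))$, where
$$B(m,L)=\min_{j=0,1,2,\dots}\big(m\,\lambda^{j(j+1)/2}\big)^{1/(M+1+j)}. \tag{1}$$
The upper bound also covers the expected bottleneck congestion of mixed equilibria with weighted players. It has smaller order than the bound of [8] exactly when $L=o(m^{M/(M+1)})$. For example, $M=1$ and $L=m^{1/4}$ give $m^{5/12}$ in place of $m^{1/2}$. If $L\ge 2$ and $\ln L=o((\ln m)^{1/3})$, then
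$$PoA_M(m,L)=(1+o(1))\;L^{-1-1/(2M)}\exp\sqrt{\frac{2\ln m\,\ln L}{M}}. \tag{2}$$

**The leading constant.** Let
$$A_M=\max_{z=0,1,2,\dots}\big((z+1)^M-z^{M+1}\big),$$
so that $A_1,\dots,A_5$ are $1,3,11,49,295$. For fixed $M$, Theorem V.6 shows that $PoA_M(m,L)=(1+o(1))P$ as $m\to\infty$, uniformly in $L\ge2$. Here $P$ solves
$$P^{M+1}\prod_{j\ge1}w(P/\lambda^j)=A_M\,m, \tag{3}$$
and $w$ is an explicit function given in Section II.

**The dependence on the degree.** For unrestricted lengths, Theorem V.7 gives the value $(A_Mm)^{1/(M+1)}+O(1)$ when $M$ is fixed. It gives $(1+o(1))\min\{m,(A_Mm)^{1/(M+1)}\}$ uniformly in $M$. In this setting the best choice of degree yields price of anarchy $(e+o(1))\ln m/\ln\ln m$.

For the upper bounds, we apply a convex function to each player's equilibrium condition before summing over the players. The length $L$ enters through Jensen's inequality. Power functions give a recursion on the moments of the congestion, which yields (1). A function fitted to the worst instances yields (3).

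### B. Related Work

The closest work is [8]. Its authors later also treated super-polynomial delays and resource-dependent degrees [9]. We know of no earlier tight bound for polynomial bottleneck games in terms of both $m$ and $L$, and of no earlier determination of the leading constant for general $M$.

Bounds involving $L$ are known for other player costs. Busch and Magdon-Ismail [4] obtain $O(L+\log|V|)$ in a network with node set $V$ when a player pays its largest congestion. Kannan and Busch [7] obtain $O(\log L\cdot\log m)$ for exponential delays. Our layered network adapts their expansion chains, in which single-edge players have optimal paths of full length. It also generalizes the tree instances for $L=1$ [3, 6] and the one-layer instance of [8].

For total latency, Christodoulou and Koutsoupias [5], Awerbuch, Azar and Epstein [2], and Aland et al. [1] determined the price of anarchy of polynomial congestion games. The order $m^{1/(M+1)}$ can also be derived from their bounds by comparing norms. Summing the equilibrium conditions and then arguing resource by resource is their method, which Roughgarden [11] formalized as smoothness. It is the linear case of our transformation. Cyclic instances like that of Lemma V.3, and the scale $M/\ln M$, also appear in this line of work. Our moment recursion is in the spirit of Moser iteration.

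### Outline of Paper

Section II fixes notation. Section III presents the convex transformation, and Section IV derives the upper bounds from it. Section V constructs the lower bound instances and combines the two directions.

## II. Definitions

A game has a finite nonempty set of players and a finite set $R$ of resources. Each player has a family of strategies, which are nonempty subsets of $R$. The *length* of the game is the largest size of a strategy. In a state $S=(S_i)_i$, the congestion $C_r$ is the number of players that use $r$. Player $i$ pays $\sum_{r\in S_i}C_r^M$, and the social cost is $C=\max_rC_r$.

A state is a *pure Nash equilibrium* if no player can lower its cost by a unilateral change. We write $S^*$ for a state of minimum social cost $C^*$. Then $PoA_M(m,L)$ is the supremum of $C/C^*$ over pure equilibria of games with $|R|\le m$ and length at most $L$. We write $PoA_M(m)=PoA_M(m,m)$ for unrestricted lengths. In upper bounds we add unused resources so that $|R|=m$.

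In a *weighted* game, player $i$ has weight $\omega_i>0$ and $C_r$ is the total weight on $r$. In a *mixed* Nash equilibrium the players randomize independently, and every strategy played with positive probability minimizes the player's expected cost. Games are unweighted and equilibria are pure unless stated otherwise. Implied constants may depend on $M$, except where $M$ is explicitly allowed to grow. They never depend on $m$ or $L$.

Throughout, $L\ge2$ is an integer and $\lambda=L^{1/M}$. Define
$$F_0(x)=x^{M+1}\prod_{j\ge1}\max\{1,x/\lambda^j\}=\max_{j\ge0}\;x^{M+1+j}\lambda^{-j(j+1)/2}.$$
This function is continuous and strictly increasing, and $B(\cdot,L)$ in (1) is its inverse.

Write $A=A_M\ge1$. Let $a$ be an integer attaining the maximum that defines $A$, and put
$$b=(a+1)^M=A+a^{M+1}.$$
Let $\Psi:[0,\infty)\to[0,\infty)$ be the piecewise linear function through $(0,0)$ and the points
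$$\big((z+1)^M,\;A+z^{M+1}\big),\qquad z=a,a+1,\dots$$
Thus $\Psi(t)=t$ on $[0,b]$. Finally, set $w(0)=1$ and
$$w(y)=\frac{\Psi(y^M)}{y^M},\qquad F(x)=x^{M+1}\prod_{j\ge1}w(x/\lambda^j).$$

**Lemma II.1.**

1. *$\Psi$ is convex, and $\Psi((z+1)^M)\le A+z^{M+1}$ for every integer $z\ge0$.*
2. *$w$ is continuous and nondecreasing, $w=1$ on $[0,1]$, and $w(y)=y+O(1)$.*
3. *$F(x)=\Theta(F_0(x))$, uniformly in $x>0$ and $L\ge2$.*

*Proof.* For real $z\ge0$, the curve $((z+1)^M,A+z^{M+1})$ has slope $\frac{M+1}{M}z\big(\frac z{z+1}\big)^{M-1}$, which increases with $z$. So its consecutive chords have increasing slopes. The chord from $z=a$ to $z=a+1$ has slope at least $1$, because $a$ is a maximizer. Hence $\Psi$ is convex. The inequality in part 1 is an equality for $z\ge a$, and it follows from the definition of $A$ for $z<a$.

Convexity and $\Psi(0)=0$ make $\Psi(t)/t$ nondecreasing. For $y\ge a+2$ we have $(y-2)^{M+1}\le\Psi(y^M)\le A+y^{M+1}$. Part 2 follows.

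By part 2, $|\ln(w(y)/y)|=O(1/y)$ for $y\ge1$. The sum of $1/y$ over those values $y=x/\lambda^j$ that are at least $1$ is at most $1/(1-2^{-1/M})$. This gives part 3. ∎

In particular, the product defining $F(x)$ has finitely many factors different from $1$. Equation (3), which reads $F(P)=Am$, therefore has a unique positive solution $P=P(m,L)$.

## III. Convex Transformation of the Equilibrium Conditions

All our upper bounds come from the following theorem. Given an equilibrium, let $z_r=\mathbb E[C_r]/C^*$.

**Theorem III.1.** *Suppose that every strategy in $S^*$ has at most $L$ resources. For a pure equilibrium of an unweighted game, put $v_r=\lfloor z_r\rfloor+1$. For a mixed equilibrium of a weighted game, put $v_r=z_r+M$. In both cases, every convex nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ satisfies*
$$\sum_{r\in R}z_r\,\varphi(z_r^M)\le\frac1L\sum_{r\in R}\varphi(Lv_r^M). \tag{4}$$

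The mixed case needs a standard moment estimate.

**Lemma III.2.** *Let $X$ be a finite sum of independent random variables $\xi_i\in[0,1]$, with $\mathbb EX=z$. For real $c\ge0$ and integer $p\ge1$, we have $\mathbb E(X+c)^p\le(z+c+p-1)^p$.*

*Proof.* The case $p=1$ is trivial. By independence,
$$\mathbb E[\xi_i(X+c)^{p-1}]\le\mathbb E\xi_i\cdot\mathbb E(X-\xi_i+1+c)^{p-1}\le\mathbb E\xi_i\cdot\mathbb E(X+c+1)^{p-1}.$$
Summing over $i$ and adding $c\,\mathbb E(X+c)^{p-1}$ gives $\mathbb E(X+c)^p\le(z+c)\,\mathbb E(X+c+1)^{p-1}$. Induction on $p$ finishes the proof. ∎

*Proof of Theorem III.1.* We first show that every strategy $T$ that player $i$ uses with positive probability satisfies
$$\sum_{r\in T}z_r^M\le\sum_{r\in S_i^*}v_r^M. \tag{5}$$
In the pure unweighted case, moving to $S_i^*$ costs at most $\sum_{r\in S^*_i}(C_r+1)^M$. Since $C_r<C^*v_r$ and both sides are integers, $C_r+1\le C^*v_r$. This gives (5).

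From now on, scale the weights so that $C^*=1$. This preserves the equilibria and makes every $\omega_i\le1$. In the mixed case, let $C_r^{-i}$ be the weight that the other players put on $r$. By Jensen's inequality, the expected cost of $T$ is
$$\sum_{r\in T}\mathbb E(C_r^{-i}+\omega_i)^M\ge\sum_{r\in T}z_r^M.$$
By Lemma III.2, the expected cost of $S_i^*$ is at most
$$\sum_{r\in S_i^*}\mathbb E(C_r+1)^M\le\sum_{r\in S_i^*}(z_r+M)^M.$$
So (5) holds again.

A convex function vanishing at $0$ is superadditive on $[0,\infty)$. Therefore
$$\sum_{r\in T}\varphi(z_r^M)\le\varphi\Big(\sum_{r\in T}z_r^M\Big)\le\varphi\Big(\sum_{r\in S_i^*}v_r^M\Big)\le\frac1L\sum_{r\in S_i^*}\varphi(Lv_r^M).$$
The last step is Jensen's inequality, after padding the sum with zeros to $L$ terms.

Multiply by $\omega_i\Pr[i\text{ plays }T]$ and sum over $i$ and $T$. Resource $r$ receives total coefficient $z_r$ on the left and at most $C^*/L=1/L$ on the right. This is (4). ∎

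## IV. Price of Anarchy

### A. Price of Anarchy for Weighted Games

**Theorem IV.1.** *For every $M$ there is a constant $K$ with the following property. In a weighted game with $m$ resources and an optimal state whose strategies have at most $L\ge2$ resources, every mixed Nash equilibrium satisfies $\mathbb E[C]/C^*\le B(Km,L)$.*

*Proof.* Scale so that $C^*=1$, and let $\mu_p=\frac1m\sum_rz_r^p$. For $p\ge M$, apply (4) with $\varphi(t)=t^{p/M}$:
$$\mu_{p+1}\le\lambda^{p-M}\cdot\frac1m\sum_r(z_r+M)^p. \tag{6}$$

Take $p=M$ and write $s=\mu_{M+1}^{1/(M+1)}\ge\mu_M^{1/M}$. Minkowski's inequality gives $s^{M+1}\le(s+M)^M$. Hence $s\le\max\{M,2^M\}=2^M$.

For $j\ge0$, put
$$p_j=M+1+j,\qquad\gamma_j=\lambda^{j(j+1)/2},\qquad\eta_j=p_j^2\,2^{-j(j+1)/(2Mp_j)}.$$
Define $K_0=2^{M(M+1)}$ and $K_{j+1}=K_je^{\eta_j}$. The numbers $\eta_j$ decay exponentially, so $K_j$ increases to a finite limit $K$ that depends only on $M$.

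We prove by induction that $\mu_{p_j}\le K_j\gamma_j$. The case $j=0$ was shown above. Assume the claim for $j$. Minkowski's inequality, $K_j\ge1$ and $\lambda\ge2^{1/M}$ give
$$\frac1m\sum_r(z_r+p_j)^{p_j}\le\big((K_j\gamma_j)^{1/p_j}+p_j\big)^{p_j}\le K_j\gamma_j\exp\big(p_j^2\gamma_j^{-1/p_j}\big)\le K_{j+1}\gamma_j. \tag{7}$$
Since $M\le p_j$, inequality (6) yields $\mu_{p_{j+1}}\le\lambda^{j+1}K_{j+1}\gamma_j=K_{j+1}\gamma_{j+1}$. This completes the induction.

By Lemma III.2 and (7), for every $j$,
$$(\mathbb EC)^{p_j}\le\sum_r\mathbb E\,C_r^{p_j}\le\sum_r(z_r+p_j)^{p_j}\le Km\gamma_j.$$
Take the $p_j$-th root and minimize over $j$. ∎

### B. Sharp Bounds for Unweighted Games

The constant $K$ is harmless when the minimizing $j$ in (1) is large. For large $m$, the remaining case has large $\lambda$, and it needs a finer choice of $\varphi$. In this subsection, $\rho=C/C^*$ for a pure equilibrium of an unweighted game with $m$ resources and length at most $L$.

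**Lemma IV.2.** *Fix $M$ and $\varepsilon\in(0,1)$, and put $\Lambda=(1+\varepsilon)\lambda$. If $\lambda$ and $\rho$ exceed a constant depending only on $M$ and $\varepsilon$, then*
$$(1-\varepsilon)\,\rho^{M+1}\prod_{j\ge1}w(\rho/\Lambda^j)\le Am.$$

*Proof.* Let $u(x)=\prod_{j\ge1}w(x/\Lambda^j)$ and $\varphi(t)=t\,u(t^{1/M})$. Both functions are nondecreasing, and $u(\Lambda y)=w(y)u(y)$.

*Convexity.* A function $g$ on $(0,\infty)$ is convex if and only if $g^\circ(s)=s\,g(1/s)$ is convex. Thus $\Psi^\circ(s)=w(s^{-1/M})$ is positive, convex and nonincreasing. Products preserve this combination of properties. Hence the locally finite product $\varphi^\circ(s)=\prod_{j\ge1}\Psi^\circ(\Lambda^{jM}s)$ is convex. It follows that $\varphi$ is convex on $(0,\infty)$, and by continuity on $[0,\infty)$.

*A bound for one resource.* We claim that every integer $k\ge0$ satisfies
$$\frac1L\varphi\big(L(k+1)^M\big)\le A+k^{M+1}u(k). \tag{8}$$
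With $y=(k+1)/(1+\varepsilon)$, the left side equals $(k+1)^Mw(y)u(y)$. Since $w(y)=y+O(1)$, there is $k_0=k_0(M,\varepsilon)$ such that all $k\ge k_0$ satisfy
$$y\le k\quad\text{and}\quad(k+1)^Mw(y)\le k^{M+1}.$$
For these $k$, (8) follows. For $k<k_0$, we may assume $\lambda\ge k_0$, so that $u(y)=1$. The left side is then at most $\Psi((k+1)^M)\le A+k^{M+1}$, and (8) holds because $u\ge1$.

*Truncation.* Let $\sigma$ be the left derivative of $\varphi$ at $\rho^M$. Let $\tilde\varphi$ agree with $\varphi$ on $[0,\rho^M]$ and continue linearly with slope $\sigma$. Then $\tilde\varphi$ is convex and nondecreasing, with $\tilde\varphi\le\varphi$ and $\tilde\varphi(t)\le\sigma t$.

By Lemma II.1 there is a constant $c\ge2$ with $w(2y)\le c\,w(y)$ for all $y$. At most $\log_\Lambda(2\rho)$ factors of $u(2\rho)$ differ from $1$. So for $\Lambda\ge c^2$,
$$\sigma\le\frac{\varphi(2^M\rho^M)}{(2^M-1)\rho^M}\le2u(2\rho)\le2c^{\log_\Lambda(2\rho)}u(\rho)\le2\sqrt{2\rho}\;u(\rho).$$

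*Summation.* Apply Theorem III.1 to $\tilde\varphi$. Since every $z_r\le\rho$, we obtain
$$\sum_r\Big(z_r^{M+1}u(z_r)-\frac1L\tilde\varphi(Lv_r^M)\Big)\le0.$$
By (8) with $k=\lfloor z_r\rfloor$, every term is at least $-A$. The term of a resource with $z_r=\rho$ is at least
$$\rho^{M+1}u(\rho)-\sigma(\rho+1)^M\ge\big(1-O(\rho^{-1/2})\big)\rho^{M+1}u(\rho).$$
This term is at most $A(m-1)$, which proves the lemma for large $\rho$. ∎

**Lemma IV.3.** *For all $M$, $m$ and $L$, we have $\rho\le m$ and $\rho^{M+1}-(\rho+1)^M\le Am$.*

*Proof.* Strategies are nonempty, so there are at most $mC^*$ players and $\rho\le m$. With $\varphi(t)=t$, inequality (4) reads
$$\sum_r\big(z_r^{M+1}-(\lfloor z_r\rfloor+1)^M\big)\le0.$$
Every term is at least $-A$, and one term is at least $\rho^{M+1}-(\rho+1)^M$. ∎

## V. Lower Bound

In each instance below, every player has a designated *first* and *second* strategy, which are disjoint. The first strategies form an equilibrium. The second strategies are pairwise disjoint, so $C^*=1$. Given a real $x\ge1$, we write $y_j=x/\lambda^j$. Note that $y_j^M=Ly_{j+1}^M$.

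### A. A Layered Network

**Lemma V.1.** *For $x\ge1$ and $L\ge2$, there is a routing game on a directed series-parallel network with at most $4F_0(x)$ edges that has the following two states. One has congestion $1$ and uses paths of at most $L$ edges. The other has congestion $\lfloor x\rfloor$, uses single-edge paths, and is an equilibrium even when all directed paths are allowed.*

*Proof.* Let $h$ be the largest index with $y_h\ge1$. Start with one edge, at level $0$. For $j=0,\dots,h$ and each edge $r$ of level $j$, create $\lfloor y_j\rfloor$ players who travel from the tail of $r$ to its head. Their first strategy is $r$.

Each of these players gets a new private path between the same endpoints as its second strategy. The edges of this path have level $j+1$. There are $L$ of them if $j<h$, and $\lceil y_h^M\rceil\le L$ of them if $j=h$. Edges of level $h+1$ carry no first strategies.

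Consider the state of first strategies, and give every edge $r$ the price $(C_r+1)^M$. Let $r$ have level $j\le h$. Every directed path between its endpoints stays in the subnetwork built on $r$. We show, by downward induction on $j$, that every such path has price at least $y_j^M$:

- The edge $r$ itself has price $(\lfloor y_j\rfloor+1)^M\ge y_j^M$.
- If $j=h$, any other path has price $\lceil y_h^M\rceil$.
- If $j<h$, any other path crosses $L$ subnetworks of level $j+1$, and so has price at least $Ly_{j+1}^M=y_j^M$.

A player on $r$ pays at most $y_j^M$, and on any other path it would pay that path's price. So the state is an equilibrium.

Let $n_j$ be the number of edges of level $j$. For $j\le h$ we have $n_j\le L^jy_0\cdots y_{j-1}$. Also,
$$L^hy_0\cdots y_h\,y_h^M=x^My_0\cdots y_h=F_0(x).$$
Hence $n_h\le F_0(x)$ and $n_{h+1}\le2F_0(x)$. Since $n_{j+1}\ge2n_j$ for $j<h$, the total is at most $2n_h+n_{h+1}\le4F_0(x)$. ∎

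### B. Instances with the Optimal Constant

To gain the factor $A$, we replace the bottom of the network by players who share blocks of resources.

**Lemma V.2.** *For all $M$ and $Y\ge1$ there is $c=c(M,Y)$ with the following property. If $L\ge c$, $J\ge1$, $y_{J-1}\ge1$ and $y_J\le Y$, then there is a game of length at most $L$, with price of anarchy at least $\lfloor x\rfloor$, whose number of resources is at most*
$$\frac1A\,x^{M+1}\,y_1\cdots y_{J-1}\Big(w(y_J)+\frac c{y_{J-1}^M}\Big).$$

*Proof.* Here implied constants may also depend on $Y$. Keep levels $0,\dots,J-1$ of Lemma V.1 and their players, and allow each player only its two designated strategies. Let $N\ge1$ be the number of players on level $J-1$. The retained levels have at most $2N$ resources, and
$$N\le L^{J-1}y_0\cdots y_{J-1}=\frac{x^{M+1}y_1\cdots y_{J-1}}{y_{J-1}^M}. \tag{9}$$

We rebuild the second strategies of these $N$ players. Every resource created in Steps 1 and 2 has a *label* $z$, which will be its equilibrium congestion. It is *open* until its $z$ players are placed, and *closed* afterwards.

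*Step 1.* Let $t=y_J^M$. Choose consecutive members $t'<t\le t''$ of the sequence $0,(a+1)^M,(a+2)^M,\dots$, and write $t=(1-\theta)t'+\theta t''$. Give each of the $N$ players $\lceil\theta L\rceil$ slots of value $t''$ and $L-\lceil\theta L\rceil$ slots of value $t'$. A slot of value $(z+1)^M$ becomes a new open resource with label $z$. Slots of value $0$ are discarded.

These resources form the player's second strategy. Their labels are at most $Z=\max\{a,Y\}$, and they satisfy
$$\sum(z+1)^M\ge Lt=y_{J-1}^M,$$
$$\sum(A+z^{M+1})\le L\Psi(t)+\Psi(t'')=y_{J-1}^Mw(y_J)+O(1). \tag{10}$$
The first inequality makes the player stable.

*Step 2.* While there are $b$ open resources with a common label $z$, close them as follows. Add $z$ players whose first strategy is this set of $b$ resources. Give each of them a second strategy of $z^M$ new open resources with label $a$. Both strategies cost $bz^M$, so these players are stable.

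To count resources, assign charge $1$ to a closed resource and charge $1+z^{M+1}/A$ to an open resource with label $z$. One iteration releases charge $bz^{M+1}/A$. It creates $z^{M+1}$ resources, each of charge $1+a^{M+1}/A=b/A$. So the total charge is invariant.

Each iteration closes $b$ resources, so the process terminates. By (10), Steps 1 and 2 together create at most $N\big(y_{J-1}^Mw(y_J)+O(1)\big)/A$ resources.

*Step 3.* At most $b(Z+1)$ resources remain open. On each one, with label $z$, place $z$ single-resource players. Give each of them a second strategy of $z^M$ new resources that no first strategy uses. These players are stable, and this step adds $O(1)$ resources.

All strategies have size at most $L$ once $L\ge\max\{b,Z^M\}$. The total number of resources is at most $N\big(y_{J-1}^Mw(y_J)+O(1)\big)/A$. Now apply (9). ∎

Without a length restriction there is a simpler instance, whose size we can control for every degree.

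**Lemma V.3.** *For all integers $M,k\ge1$, there is a game with at most $1+k\lceil k^M/A\rceil$ resources and price of anarchy at least $k$.*

*Proof.* Suppose first that $k>a$. Take a resource $r_0$ and disjoint blocks $D_i$, $i\in\mathbb Z_k$, each of size $s=\lceil k^M/A\rceil$. Player $i\in\mathbb Z_k$ has first strategy $\{r_0\}\cup D_{i+1}\cup\dots\cup D_{i+a}$ and second strategy $D_i$. Under the first strategies, $r_0$ has congestion $k$ and every other resource has congestion $a$. Each player pays
$$k^M+sa^{M+1}\le s(A+a^{M+1})=s(a+1)^M,$$
and the right side is the cost of deviating.

Now suppose that $k\le a$. Take $k+1$ players and $k+1$ resources. Player $i$ uses either all resources except the $i$-th, or the $i$-th alone. Under the first strategies it pays $k^{M+1}$, and deviating costs $(k+1)^M$. Since $A>0$, we have $(1+1/k)^M\ge(1+1/a)^M>a\ge k$. So this state is an equilibrium. ∎

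### C. Tightness

**Theorem V.4 (Order of the price of anarchy).** *Fix $M$, and let $K$ be as in Theorem IV.1. For all $m\ge4$ and $L\ge2$,*
$$\lfloor B(m/4,L)\rfloor\le PoA_M(m,L)\le B(Km,L).$$
*In particular, $PoA_M(m,L)=\Theta(B(m,L))$. The same bounds hold for the worst ratio $\mathbb E[C]/C^*$ over mixed equilibria of weighted games with these parameters.*

*Proof.* The upper bound is Theorem IV.1. For the lower bound, use Lemma V.1 with $x=B(m/4,L)\ge1$, and allow only paths of at most $L$ edges. The two bounds have the same order, because $B(cm,L)\le c^{1/(M+1)}B(m,L)$ for $c\ge1$. ∎

**Corollary V.5.** *Fix $M$, and let $m\to\infty$ with $L=L(m)\ge2$. Then $PoA_M(m,L)=o(m^{1/(M+1)})$ if and only if $L=o(m^{M/(M+1)})$. If $\ln L=o((\ln m)^{1/3})$, then (2) holds.*

*Proof.* We have $F_0(x)=x^{M+1}$ for $x\le\lambda$. Together with the term $j=1$ of (1), this gives
$$\min\{\lambda,m^{1/(M+1)}\}\le B(m,L)\le(m\lambda)^{1/(M+2)}.$$
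The first claim follows.

Put $\ell=\ln\lambda$ and $q=\ln m+\ell M(M+1)/2$. Substituting $p=M+1+j$ in (1) gives
$$\ln B(m,L)=\min_{p\ge M+1}\Big(\frac qp+\frac{\ell p}2\Big)-\Big(M+\frac12\Big)\ell,$$
where $p$ ranges over integers. With $p^*=\sqrt{2q/\ell}>M$, the expression being minimized equals $\sqrt{2q\ell}+\ell(p-p^*)^2/(2p)$. The choice $p=\lceil p^*\rceil$ is admissible, so
$$\ln B(m,L)=\sqrt{2\ell\ln m}-\Big(M+\frac12\Big)\ell+O\Big(\frac{\ell^{3/2}}{\sqrt{\ln m}}\Big).$$
Under the hypothesis, the error is $o(1)$ and $B\to\infty$. Multiplying $m$ by a constant changes the main term by $o(1)$. Theorem V.4 now gives (2). ∎

**Theorem V.6 (Asymptotically exact price of anarchy).** *Fix $M$, and let $P(m,L)$ solve (3). Then*
$$\lim_{m\to\infty}\;\sup_{L\ge2}\;\left|\frac{PoA_M(m,L)}{P(m,L)}-1\right|=0.$$

*Proof.* It suffices to show that every sequence of pairs $(m,L)$ with $m\to\infty$ has a subsequence along which the ratio tends to $1$. The function $F$ is pointwise largest when $L=2$, so $P\to\infty$. Let $h=\lfloor\log_\lambda P\rfloor$. After passing to a subsequence, either $h\to\infty$ or $h$ is bounded.

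*Case 1: $h\to\infty$.* Fix $s\in(1,2]$. We have $P\ge\lambda^h$ and $P/s\ge\lambda^{h-M}$. The product formula for $F_0$ therefore gives
$$F_0(sP)\ge s^hF_0(P),\qquad F_0(P/s)\le s^{M-h}F_0(P).$$
By Lemma II.1, $F_0(P)=\Theta(m)$. So eventually $F_0(sP)\ge Km$ and $F_0(P/s)\le m/4$. Theorem V.4 yields $\lfloor P/s\rfloor\le PoA_M(m,L)\le sP$. Let $s\to1$.

*Case 2: $h$ is bounded.* Then $P\le\lambda^H$ for a fixed integer $H$, and so $\lambda\to\infty$. Pass to a subsequence along which $P/\lambda^j$ converges in $[0,\infty]$ for each $j\le H$. There is then a fixed $J\in\{1,\dots,H\}$ such that $P/\lambda^{J-1}\to\infty$ and $P/\lambda^J$ is bounded. Fix $\varepsilon\in(0,1)$.

For the upper bound, let $s=(1+\varepsilon)^H/(1-\varepsilon)$ and $\Lambda=(1+\varepsilon)\lambda$. Suppose that an equilibrium has $\rho\ge sP$. Then $\rho/\Lambda^j\ge P/\lambda^j$ for $j\le H$, while $w(P/\lambda^j)=1$ for $j>H$. Hence
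$$\rho^{M+1}\prod_{j\ge1}w(\rho/\Lambda^j)\ge s^{M+1}F(P)>\frac{Am}{1-\varepsilon}.$$
For large $m$ this contradicts Lemma IV.2. So eventually $PoA_M(m,L)\le sP$.

For the lower bound, apply Lemma V.2 with $x=(1-\varepsilon)P$. Here $y_J$ is bounded. For $j<J$ we have $y_j\to\infty$, and so $w(y_j)=(1+o(1))y_j$. The number of resources is therefore at most
$$(1+o(1))\frac{F(x)}A\le(1+o(1))(1-\varepsilon)^{M+1}m,$$
which is eventually less than $m$. So eventually $PoA_M(m,L)\ge\lfloor(1-\varepsilon)P\rfloor$. Let $\varepsilon\to0$. ∎

**Theorem V.7 (Unrestricted lengths).**

1. *For fixed $M$, $PoA_M(m)=(A_Mm)^{1/(M+1)}+O(1)$.*
2. *As $M\to\infty$, $A_M^{1/(M+1)}=(1+o(1))M/\ln M$.*
3. *As $m\to\infty$, uniformly in $M\ge1$, $PoA_M(m)=(1+o(1))\min\{m,(A_Mm)^{1/(M+1)}\}$.*
4. *As $m\to\infty$, $\min_MPoA_M(m)=(e+o(1))\ln m/\ln\ln m$.*

*Proof.* *Part 1.* For $\rho\ge2^M$, Lemma IV.3 gives
$$Am\ge\rho^M(\rho-2^M)\ge(\rho-2^M)^{M+1}.$$
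Conversely, the instance of Lemma V.3 has at most $1+k+k^{M+1}/A\le(k+A)^{M+1}/A$ resources. So we may take $k=\lfloor(Am)^{1/(M+1)}\rfloor-A$ whenever this is positive.

*Part 2.* For real $z>0$ and $M\to\infty$,
$$z\le2(1+1/z)^M\ \Longrightarrow\ z\ln(z/2)\le M\ \Longrightarrow\ z\le(1+o(1))\frac M{\ln M}. \tag{11}$$
This applies to $z=a$, and $A^{1/(M+1)}\le a+1$ then gives the upper bound. Conversely, let $z=\lfloor M/\ln M\rfloor-1$. For large $M$,
$$(1+1/z)^M\ge e^{M/(z+1)}\ge M\ge2z.$$
Hence $A\ge z^{M+1}$.

*Part 3.* By part 1 and passage to subsequences, we may assume that $M\to\infty$ along with $m$. Put $Q=\min\{m,(Am)^{1/(M+1)}\}$, which tends to infinity.

If $\rho\le2(1+1/\rho)^M$, then (11) and part 2 give $\rho\le(1+o(1))A^{1/(M+1)}$. Otherwise, Lemma IV.3 gives $\rho^{M+1}\le2Am$. Since also $\rho\le m$, in both cases $\rho\le(1+o(1))Q$.

For the lower bound, fix $\varepsilon\in(0,1)$ and apply Lemma V.3 with $k=\lfloor(1-\varepsilon)Q\rfloor$. If $k^M\le A$, the instance has at most $k+1\le m$ resources. Otherwise it has at most
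$$1+2k^{M+1}/A\le1+2(1-\varepsilon)^{M+1}m$$
resources, which is eventually less than $m$.

*Part 4.* By parts 2 and 3, $M=\lceil\ln m\rceil$ attains the stated value. Bounded $M$ gives a positive power of $m$, so it remains to bound $(M/\ln M)\,m^{1/(M+1)}$ from below as $M\to\infty$.

If $M>3\ln m$, the first factor alone is at least $(3-o(1))\ln m/\ln\ln m$. If $M\le3\ln m$, use $\ln M\le(1+o(1))\ln\ln m$ and $(M+1)m^{1/(M+1)}\ge e\ln m$. ∎

## VI. Conclusions

For every fixed degree, we have determined the pure price of anarchy of unweighted polynomial bottleneck games within a factor $1+o(1)$, simultaneously for all lengths $L\ge2$. Polynomial growth in $m$ requires long strategies, and for constant length the growth is only $\exp(\Theta(\sqrt{\log m}))$. Weights and independent randomization do not change the order.

Two questions remain open. One is the leading constant for weighted games with long strategies. The other is the price of anarchy when the degree grows with $m$ while the length is restricted.
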